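# Generating context-free languages with discrete categorial grammars: an asymptotically sharp threshold and undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which context-free languages are generated exactly by the discrete categorial grammars of Besombes and Marion. Over two letters, every context-free language without the empty word has such a grammar. Over three letters, a language of nine words has none, and it is undecidable whether the language of a given classical categorial grammar has one. For $n\ge 3$, we construct a discrete grammar for every context-free language over at most $3\cdot 2^{n-2}$ letters whose words all have length at least $n$. We show that this number of letters is optimal up to a factor $1+o(1)$, even for finite languages.

**Mathematics Subject Classification.** 68Q45, 68Q32, 68T50.

**Keywords and phrases.** Classical categorial grammar, discrete grammar, generative capacity, lower bound, undecidability.

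## 1. Introduction

Classical categorial grammars generate all context-free languages without the empty word [2], and they must be restricted before they can be learned from positive examples. Kanazawa [9] bounded the number of types of each letter. Besombes and Marion [3] allowed any number of flat types, provided that no two types of a letter differ in just one primitive subtype. They called these grammars *discrete* and gave a quadratic algorithm which learns them from functor-argument structures.

It is natural to ask what this restriction costs in word languages. Its two predecessors suggest opposite answers. Angluin's zero-reversible automata [1] miss some finite languages, whereas Sakakibara's reversible grammars [10], which need not be lexicalized, generate every context-free language. For categorial grammars with one type per letter, Vishnikin and Okhotin [11] obtain every context-free language up to a homomorphic encoding. For discrete grammars, we know of no published result on this question beyond the comparison with rigid and $k$-valued grammars in [3].

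In this article, we ask for exact generation, with no encoding and no exceptional words. The answer depends on the size of the alphabet and on the length of the shortest words. Let $\nu(n)$ be the largest $\sigma$ such that every context-free language over $\sigma$ letters, all of whose words have length at least $n$, has a discrete grammar. We prove that

$$\nu(1)=\nu(2)=2,\qquad \nu(n)\ge 3\cdot 2^{n-2}\ \ (n\ge3),\qquad \lim_{n\to\infty}\frac{\nu(n)}{3\cdot 2^{n-2}}=1 .$$

Thus discreteness is a normal form over two letters. Over three letters, we show that no algorithm decides whether a categorial grammar can be replaced by a discrete one with the same language. Over $\sigma\ge4$ letters, a context-free language always becomes discrete when its words shorter than $\lceil\log_2(4\sigma/3)\rceil$ are removed. This length does not depend on the language, and the constant $4/3$ cannot be lowered.

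Section 3 gives the construction, Section 4 treats three letters, and Section 5 proves the matching lower bound.

## 2. Discrete categorial grammars

### 2.1. Types and grammars

We use the definitions of [3]. There is a set $Var$ of *primitive types* and a sentence type $s\notin Var$. The elements of $Var\cup\{s\}$ are called *atoms*. Types are built from atoms with $/$ and $\backslash$. A *categorial grammar* $G$ over an alphabet $\Sigma$ is a finite set of entries $a\mapsto A$, where $a$ is a letter and $A$ is a type.

The grammar is *flat* if $A$ is an atom whenever $B/A$ or $A\backslash B$ occurs in an entry. A *type-context* $A[\diamond]$ is a type with one hole. A flat grammar is *discrete* if

$$a\mapsto A[x],\quad a\mapsto A[y],\quad x,y\in Var\qquad\text{imply}\qquad x=y .$$

In a discrete grammar, each letter $a$ therefore has at most one primitive type. There is also at most one $x\in Var$ with $a\mapsto s/x$, and at most one $y\in Var$ with $a\mapsto y\backslash s$. When they exist, we write $\rho(a)=x$ and $\lambda(a)=y$.

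### 2.2. Parse trees and shapes

A *partial parse tree* is an ordered binary tree labeled by types. Each leaf carries a letter and one of its types. An internal node of type $B$ has children of types $B/A$ and $A$, or of types $A$ and $A\backslash B$. The subtree of type $A$ is an *argument*, and its sibling is a *functor*. In a flat grammar, the type of an argument is an atom.

A *parse tree* is a partial parse tree of type $s$, and $L(G)$ is the set of yields of parse trees. A language is *discrete* if it is $L(G)$ for a discrete grammar $G$. This does not depend on the ambient alphabet, since the entries of unused letters can be deleted.

The *FA-structure* of a tree keeps its letters and records which child of each node is the argument, but forgets the types. Its *shape* forgets the letters as well. The number $S_m$ of shapes with $m$ leaves is $2^{m-1}$ times a Catalan number. Hence

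$$S_1=1,\qquad S_2=2,\qquad S_3=8,\qquad S_m\le 8^m .$$

A leaf is *bare* if it is an argument by itself. Every shape with at least two leaves has a bare leaf, below any deepest internal node.

A *comb* is a shape all of whose arguments are leaves. It has exactly one leaf which is not bare, called its *head*. A comb is determined by the sequence of sides on which the head takes its arguments. So there are $2^{\ell-1}$ combs with $\ell$ leaves, and $\binom{\ell-1}{i-1}$ of them have their head in position $i$.

### 2.3. Uniqueness of types

Discreteness compares only primitive types, while a flat grammar may use $s$ as an argument. We call a partial parse tree *plain* if none of its arguments has type $s$. The next lemma is the form of [3, Lemma 5.2 and Theorem 5.5] that we need, and we prove it for plain trees.

**Lemma 2.1.** *Let $G$ be discrete.*

1. *Two plain partial parse trees of primitive type with the same FA-structure have the same type.*
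2. *If the FA-structures of two plain parse trees agree outside one argument, then this argument has the same type in both.*

*Proof.* We first prove a more general claim. If two plain partial parse trees have the same FA-structure and have types $A[x]$ and $A[y]$, with $x,y\in Var$, then $x=y$.

We use induction on the FA-structure. For a letter, the claim is discreteness. Otherwise, the arguments at the two roots have primitive types, and these are equal, say to $z$, by induction. The functors then have types $A[x]/z$ and $A[y]/z$, or $z\backslash A[x]$ and $z\backslash A[y]$. Induction gives $x=y$. The case $A[\diamond]=\diamond$ is (1).

For (2), we follow the path from the root to the given argument and show that the types agree along it. Both roots have type $s$. Suppose that a node on the path has type $B$ in both trees. Its child off the path has the same FA-structure in both.

If this child is the argument, its two types agree by (1). If it is the functor, its types are $B/x$ and $B/y$, or their mirror images, and $x=y$ by the claim. In either case, the child on the path has the same type in both trees. □

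For a shape $T$ with $n$ leaves, let $W_T\subseteq\Sigma^n$ be the set of yields of plain parse trees of shape $T$.

**Lemma 2.2.** *Let $G$ be discrete, and fix an argument of $T$ with $m$ leaves. Identify $\Sigma^n$ with $\Sigma^m\times\Sigma^{n-m}$ by separating the letters inside this argument from the others. Then*

$$W_T=\bigcup_{x\in Var}U_x\times V_x ,$$

*where the $U_x$ are pairwise disjoint, the $V_x$ are pairwise disjoint, and every word of $U_x$ has type $x$.*

*Proof.* Consider the plain parse trees of shape $T$ in which the argument has type $x$. Let $U_x$ be the set of their inside words and $V_x$ the set of their outside words. Exchanging arguments between these trees gives $U_x\times V_x\subseteq W_T$, and every word of $W_T$ lies in such a product. The two disjointness assertions are the two parts of Lemma 2.1. □

## 3. From context-free grammars to discrete grammars

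### 3.1. Productions as lexical entries

Let $H$ be a context-free grammar with start symbol $s$. Suppose that each production $A\to X_1\cdots X_\ell$ is assigned a comb with $\ell$ leaves, whose head is in a position $i$ where $X_i$ is a letter.

We define a categorial grammar $G_H$. Its primitive types are the nonterminals other than $s$, together with a new type $p_a$ for each letter $a$. It has the entries $a\mapsto p_a$, and one further entry for each production, obtained as follows.

Label the root of the comb by $A$. Label each leaf $j\ne i$ by $X_j$ if $X_j$ is a nonterminal, and by $p_{X_j}$ otherwise. Going down from the root, these labels determine a type $C$ for the head. The entry is $X_i\mapsto C$.

**Lemma 3.1.** *The grammar $G_H$ is flat and $L(G_H)=L(H)$. It is discrete provided that:*

1. *every production whose right side has length one has left side $s$;*
2. *if $A\to\gamma$ and $A'\to\gamma'$ are assigned the same comb with at least two leaves, then $A\gamma$ and $A'\gamma'$ do not differ in exactly one position.*

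*Proof.* Flatness is immediate. In a partial parse tree whose type is an atom, follow the functors from the root down to a letter. If the atom is $p_a$, the entry used there must be $a\mapsto p_a$, and the yield is $a$. If the atom is a nonterminal $A$, the entry comes from a production for $A$, and the arguments along the path supply the other symbols of its right side. Induction in both directions shows that the words of type $A$ are the words derived from $A$.

By (1), the only primitive type of $a$ is $p_a$. Suppose that a letter has two distinct non-atomic types $C[x]$ and $C[y]$, with $x,y\in Var$. They have the same slashes, so they come from the same comb. Their productions then differ in exactly one symbol, contrary to (2). □

We shall obtain condition (2) with the usual check digit. Number the elements of a finite set $Q$ by the residues modulo $|Q|$. The *checksum* of a word over $Q$ is the sum of its symbols. Two words which differ in exactly one position have different checksums. It is therefore enough that the comb of a production determines its checksum.

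### 3.2. Long words

Greibach's theorem [5] states that every context-free language without the empty word has, effectively, a grammar whose productions have the form $A\to aB_1\cdots B_j$. Here $a$ is a letter, $j\ge0$, and the $B_i$ are nonterminals.

**Lemma 3.2.** *Let $L\subseteq\Sigma^+$ be context-free. For every sufficiently large $M$, the words of $L$ of length at least $M$ are generated by a context-free grammar whose right sides have length at least $M$, and whose productions can be assigned combs satisfying Lemma 3.1.*

*Proof.* Take a Greibach grammar $H_0$ for $L$, with nonterminal set $V$ and start symbol $S$, where $s\notin V$. Let $D\ge1$ bound the number of nonterminals in a right side. Put $Q=V\cup\Sigma\cup\{s\}$ and $q=|Q|$, and take $M>\max(q,2)$.

The grammar $H$ has a production $A\to\gamma$ whenever $H_0$ derives $\gamma$ from $A$ in at least $M$ and at most $(D+1)M$ steps. For each such production $S\to\gamma$, it also has $s\to\gamma$. Every right side contains at least $M$ letters. So $H$ generates only words of $L$ of length at least $M$.

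Conversely, consider a derivation tree in $H_0$ of such a word, with one node for each application of a production. It has at least $M$ nodes. Partition it into as many connected pieces of at least $M$ nodes as possible.

No piece has more than $(D+1)M$ nodes. Otherwise, take a lowest node having at least $M$ descendants in that piece, itself included. It has at most $1+D(M-1)\le DM$ of them. Cutting them off leaves a connected piece of more than $M$ nodes, which contradicts maximality. Each piece is thus a production of $H$, and $H$ generates the word.

It remains to assign the combs. For $\ell\ge M$ and $1<i<\ell$, we have
$$\binom{\ell-1}{i-1}\ge\ell-1\ge q .$$
Fix an injection from the residues modulo $q$ into the combs with $\ell$ leaves and head in position $i$.

A right side $\gamma$ of length $\ell$ contains at least three letters, so it has one in a position $i$ with $1<i<\ell$. Choose such an $i$, and assign to $A\to\gamma$ the image of the checksum of $A\gamma$. The comb determines $\ell$, $i$ and hence the checksum, so condition (2) holds. Condition (1) is vacuous. □

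### 3.3. Short words

The bound $M$ depends on the language. We now fill in the shorter words, down to a length which depends only on the alphabet.

**Theorem 3.3.** *A context-free language $L\subseteq\Sigma^+$ is discrete in each of the following cases:*

1. *$|\Sigma|\le2$;*
2. *for some $n\ge3$, all words of $L$ have length at least $n$ and $|\Sigma|\le3\cdot2^{n-2}$.*

*In both cases, a discrete grammar can be computed from a context-free grammar for $L$.*

*Proof.* Put $\sigma=|\Sigma|$. Start with the grammar of Lemma 3.2, taking $M>n$ in case (2). We add productions for the finitely many words of $L$ shorter than $M$. Their right sides will be shorter than $M$, so they share no comb with the earlier productions. From now on, checksums are taken over $\Sigma$.

For each word $a\in L$ of length one, add $s\to a$.

For each $\ell$ with $2\le\ell<M$ and $2^{\ell-1}\ge\sigma$, fix an injection from the residues modulo $\sigma$ into the combs with $\ell$ leaves. For each $w\in L$ of length $\ell$, add $s\to w$ and assign to it the image of the checksum of $w$. Every symbol of $w$ is a letter, so any position of the head is allowed.

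This proves case (1). In case (2), it handles every length greater than $n$, because $\sigma\le2^n$. Only the length $n$ can remain.

If it does, fix an injection from the residues modulo $\sigma$ into the set of combs with $n$ or $n-1$ leaves. This is possible because there are $2^{n-1}+2^{n-2}$ such combs. For each letter $a$, add a new nonterminal $y_a$ and the production $s\to a\,y_a$, with head $a$.

Now let $w=au\in L$ have length $n$, and let $T$ be the image of its checksum.

- If $T$ has $n$ leaves, add $s\to w$ with comb $T$.
- If $T$ has $n-1$ leaves, add $y_a\to u$ with comb $T$.

Two productions in this list with the same comb come from words with the same checksum. They therefore do not differ in exactly one symbol. Two distinct productions $s\to a\,y_a$ differ in two symbols. Finally, $s\to a\,y_a$ can share a comb with $y_b\to u$ when $n=3$, but these productions differ in both their left sides and their last symbols.

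The resulting grammar generates $L$ and satisfies Lemma 3.1. All the steps are effective. □

**Example 3.4.** Take $L=\{aa,ab,ba,bb\}$. Give the words of even checksum a head on the left, and the others a head on the right. We obtain

$$a\mapsto p_a,\ \ s/p_a,\ \ p_b\backslash s\qquad\qquad b\mapsto p_b,\ \ s/p_b,\ \ p_a\backslash s .$$

The two letters keep different primitive types, so longer productions can still distinguish them.

**Remark 3.5.** Theorem 3.3 makes $a^+$ and all its finite subsets discrete. By Gold's argument [4], discrete grammars are not identifiable from words alone, unlike $k$-valued grammars [9].

## 4. Three letters

### 4.1. Forcing two letters to share a type

Let
$$F=\{aa,\ ab,\ ba,\ bb,\ ca,\ cb,\ cc,\ ccc\}.$$

**Lemma 4.1.** *Let $G$ be a discrete grammar with $F\subseteq L(G)$. Suppose that $L(G)$ contains no word of length one, and no word obtained from $ccc$ by replacing one $c$ by $a$ or $b$. Then $a$ and $b$ have a common primitive type.*

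*Proof.* A bare letter cannot have type $s$, so its type is primitive. A word $\alpha\beta$ of length two is therefore generated only if $\beta\mapsto\rho(\alpha)$ or $\alpha\mapsto\lambda(\beta)$.

If no two of $a,b,c$ shared a primitive type, each alternative would give at most three words over these letters. Since $F$ has seven words of length two, two of the letters share a primitive type.

A parse tree of $ccc$ has a bare leaf, which carries the unique primitive type of $c$. Neither $a$ nor $b$ has this type, since it could then replace that leaf. So the two letters are $a$ and $b$. □

**Theorem 4.2.** *For every $m\ge3$, the nine-word language $F\cup\{a^m\}$ is not discrete. Consequently $\nu(1)=\nu(2)=2$.*

*Proof.* A parse tree of $a^m$ has a bare leaf. By Lemma 4.1, a discrete grammar would allow $b$ in its place, giving a word outside the language. The values of $\nu$ follow from this and Theorem 3.3(1). □

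### 4.2. Discreteness of a language is undecidable

The same eight words can force the entire FA-structure of arbitrarily long words. Define a morphism $h$ by $h(0)=ab$ and $h(1)=ba$. For $K\subseteq\{0,1\}^*$, put

$$L_K=F\ \cup\ \{\,aa\,h(v)\,aac : v\in K\,\}.$$

We call the words of $L_K$ outside $F$ *long*, and we write $\varepsilon$ for the empty word.

**Lemma 4.3.** *Suppose that $\varepsilon,0,1\in K$. Then $L_K$ is discrete if and only if $K=\{0,1\}^*$.*

*Proof.* The following grammar is discrete:

$$\begin{array}{rcl}
a&\mapsto& x,\quad x\backslash s,\quad s/z_2,\quad z_2/z,\quad z/z_1,\quad z_1/y\\
b&\mapsto& x,\quad x\backslash s,\quad z/z_2,\quad z_1/z\\
c&\mapsto& y,\quad y\backslash s,\quad s/x,\quad (s/y)/y .
\end{array}$$

The words of type $x$ are $a$ and $b$, and the only word of type $y$ is $c$. The words of type $z$ form the set $\{ab,ba\}^*aac$. The entry $a\mapsto s/z_2$ thus gives $aa\{ab,ba\}^*aac$, and the other entries containing $s$ give $F$. So the grammar generates $L_{\{0,1\}^*}$.

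Conversely, let $G$ be a discrete grammar for $L_K$, and consider a parse tree of a long word $w$.

*Only the last letter is bare.* By Lemma 4.1, a bare $a$ could be replaced by $b$, and a bare $b$ by $a$. This is impossible, because every word of $L_K$ of length $2j+5$ contains exactly $j$ occurrences of $b$.

*The shape is forced.* Every argument contains a bare leaf, so every argument contains the last position of $w$. Hence each internal node has its argument on the right. Its functor does not contain the last position, so it contains no argument and is a single letter.

*The tree is plain.* The yield of an argument is a proper suffix of $w$. This suffix is not in $F$, since it ends in $c$ and contains only one $c$. It is not a long word either. Indeed, a proper suffix of odd length at least five begins with a block $ab$ or $ba$, whereas long words begin with $aa$. So no argument has type $s$.

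Now take parse trees of

$$aa\cdot aac,\qquad aa\cdot ab\cdot aac,\qquad aa\cdot ba\cdot aac .$$

By Lemma 2.1(2), the argument following the initial $aa$ has the same type $z$ in all three. By Lemma 2.1(1), the final $aac$ also has the same type in all three. The first tree shows that this type is $z$.

The other two trees show that prefixing $ab$ or $ba$ to any word of type $z$ gives a word of type $z$. Thus $G$ generates $aa\,h(v)\,aac$ for every $v$. Since $h$ is injective, $K=\{0,1\}^*$. □

**Theorem 4.4.** *Over any fixed alphabet with at least three letters, it is undecidable whether the language of a given classical categorial grammar is discrete. The same holds for a given context-free grammar.*

*Proof.* It is undecidable whether a context-free grammar generates all of $\{0,1\}^*$ [8]. Given a grammar for $K$, first test whether $\varepsilon$, $0$ and $1$ belong to $K$. If one of them does not, then $K\ne\{0,1\}^*$.

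Otherwise, construct a context-free grammar for $L_K$. Convert it into a categorial grammar by the effective equivalence of [2]. By Lemma 4.3, its language is discrete exactly when $K=\{0,1\}^*$. □

## 5. The construction is asymptotically optimal

For words of length $n$, Theorem 3.3 uses $3\cdot2^{n-2}$ shapes out of $8^{n-o(n)}$. We build a finite language for which the other shapes give almost no gain.

### 5.1. Narrow and wide shapes

Let $T$ be a shape with $n\ge3$ leaves. Its *width* $\mu(T)$ is the maximum of $\min(m,n-m)$ over the sizes $m$ of its arguments, counted in leaves. The shape is *narrow* if $\mu(T)=1$, and *wide* otherwise.

Each argument of a narrow shape has $1$ or $n-1$ leaves. So there are three kinds of narrow shapes:

- the $2^{n-1}$ combs;
- the $2^{n-2}$ *left shapes*, in which the first leaf takes a comb on the other leaves as its argument;
- the $2^{n-2}$ *right shapes*, in which the last leaf does so.

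**Lemma 5.1.** *Put $c_2=1+\sqrt5$ and $c_3=4$. For $j\in\{2,3\}$, there are $O(c_j^{\,n})$ shapes with $n$ leaves and width at most $j$.*

*Proof.* Let $b_j(m)$ count the shapes with $m$ leaves whose arguments all have at most $j$ leaves, with $b_j(m)=0$ for $m\le0$. We have $b_j(1)=1$. Removing the argument at the root gives, for $m\ge2$,

$$b_j(m)\le\sum_{i=1}^{j}2S_i\,b_j(m-i).$$

Since $2/c_2+4/c_2^2=1$ and $2/c_3+4/c_3^2+16/c_3^3=1$, induction gives $b_j(m)\le c_j^{\,m}$.

Let $n>2j$ and $\mu(T)\le j$. Every argument of $T$ has at most $j$ or at least $n-j$ leaves, and those of the second kind are nested. Let $T'$ be the smallest of them, or $T$ itself if there is none. All arguments strictly inside $T'$ have at most $j$ leaves.

The shape $T$ is obtained by substituting $T'$ for one leaf of a shape with at most $j+1$ leaves. There are $O(1)$ choices for that shape and leaf, and then at most $c_j^{\,n}$ choices for $T'$. □

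### 5.2. A hard language

Fix $0<\eta<1$ and put

$$\sigma=\lceil(1+\eta)\,3\cdot2^{n-2}\rceil,\qquad \delta=\frac{\eta}{3(1+\eta)},\qquad t=2n^3 .$$

Let $\Sigma$ have $\sigma$ letters. Asymptotic notation refers to $n\to\infty$ with $\eta$ fixed. We have $\delta<1/6$, $\,2^{n-1}\le\sigma\le2^{n+1}$, and

$$\frac{3\cdot2^{n-2}}{\sigma}\le1-3\delta. \tag{1}$$

We make two random choices. The first will make wide shapes inefficient.

**Lemma 5.2.** *For large $n$, there is a set $X\subseteq\Sigma^n$ with $|X|\le2\sigma^n/n$ and the following property. For every splitting of the positions into an interval and its complement, $X$ meets every product $U\times V$ with $|U|,|V|\ge t$.*

*Proof.* Put each word in $X$ independently with probability $1/n$. By Markov's inequality, the bound on $|X|$ holds with probability at least $1/2$.

There are at most $n^2$ intervals. For each, there are at most $\sigma^{nt}\le e^{n^2t}$ products with $|U|=|V|=t$. Each product is missed with probability at most $e^{-t^2/n}=e^{-2n^2t}$. So the probability that some product is missed tends to zero. □

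The second choice will make left and right shapes compete for the same arguments. For $R\subseteq\Sigma\times\Sigma$, the *row* of $a$ is $\{d:(a,d)\in R\}$. *Columns* are defined symmetrically.

**Lemma 5.3.** *For large $n$, there is a relation $R\subseteq\Sigma\times\Sigma$ such that:*

1. *every row and every column has at least $(1-2\delta)\sigma$ elements;*
2. *for all $a\ne a'$, at least $\delta\sigma/2$ letters belong to the row of $a$ but not to the row of $a'$, and likewise for columns.*

*In particular, every row and every column omits at least $\delta\sigma/2$ letters.*

*Proof.* Omit each pair independently with probability $\delta$. Each of the $O(\sigma^2)$ quantities in the statement is a sum of $\sigma$ independent variables with values in $\{0,1\}$. Its mean is $(1-\delta)\sigma$ in (1), and $\delta(1-\delta)\sigma\ge5\delta\sigma/6$ in (2).

By Hoeffding's inequality [7], such a sum falls more than $\delta\sigma/3$ below its mean with probability at most $e^{-2\delta^2\sigma/9}$. A union bound completes the proof. □

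With these choices, define

$$Y=\{w\in\Sigma^n:(w_1,w_n)\in R\},\qquad L_n=(Y\setminus X)\cup\{a^{n+1}:a\in\Sigma\}.$$

### 5.3. The lower bound

**Theorem 5.4.** *For every $0<\eta<1$ and all sufficiently large $n$, the finite language $L_n$ is not discrete. Its alphabet has $\lceil(1+\eta)\,3\cdot2^{n-2}\rceil$ letters, and its words have length $n$ or $n+1$. Consequently*

$$\nu(n)=(1+o(1))\,3\cdot2^{n-2}.$$

*Proof.* Suppose that a discrete grammar $G$ generates $L_n$. Every parse tree of a word of length $n$ is plain, because $L_n$ has no shorter word.

*Step 1: no two letters share a primitive type.* A parse tree of $a^{n+1}$ has a bare leaf. Its type is not $s$, so it is the primitive type of $a$. Another letter with this type could replace that leaf, giving a word outside $L_n$.

By Lemma 2.2 with $m=1$, it follows that no two words of a set $W_T$ differ only in one bare position of $T$.

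*Step 2: almost all of $Y$ has a narrow shape.* Let $T$ be a shape with $n$ leaves. Apply Lemma 2.2 to an argument with $m$ leaves, where $\min(m,n-m)=\mu(T)$. Each product $U_x\times V_x$ avoids $X$, so one of its sides has fewer than $t$ elements. Therefore

$$|W_T|\le t\sum_x\bigl(|U_x|+|V_x|\bigr)\le t\,(\sigma^m+\sigma^{n-m})\le2t\,\sigma^{n-\mu(T)} .$$

We sum separately over widths two, three, and at least four. By Lemma 5.1,

$$\sum_{T\text{ wide}}|W_T|\le2t\,\sigma^n\left(\frac{O\bigl((1+\sqrt5)^n\bigr)}{\sigma^2}+\frac{O(4^n)}{\sigma^3}+\frac{8^n}{\sigma^4}\right)=o(\sigma^n),$$

since $\sigma\ge2^{n-1}$ and $1+\sqrt5<4$.

Let $Z$ be the set of words of $Y$ which have no parse tree of narrow shape. Each of them lies in $X$ or has a parse tree of wide shape. Hence $|Z|=o(\sigma^n)$.

*Step 3: both left and right shapes are needed almost everywhere.* Partition $Y$ into the *cells*
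$$ab\,\Sigma^{n-4}\,cd,\qquad a,b,c,d\in\Sigma,\quad (a,d)\in R .$$

For $n\ge6$, every narrow shape $T$ has a bare position among $3,\dots,n-2$. By Step 1, $W_T$ contains at most a fraction $1/\sigma$ of each cell.

Call a cell *poor* if none of its words has a parse tree of left shape, or none has a parse tree of right shape. At most $3\cdot2^{n-2}$ narrow shapes are used in a poor cell. By (1), at least a fraction $3\delta$ of that cell lies in $Z$. So the number of poor cells is at most

$$\frac{|Z|}{3\delta\,\sigma^{n-4}}=o(\sigma^4). \tag{2}$$

*Step 4: the types $\rho(a)$ and $\lambda(d)$ are almost all distinct.* Call a letter $a$ *left-shared* if $\rho(a)$ exists and equals $\rho(a')$ for some $a'\ne a$, or equals $\lambda(e)$ for some letter $e$. Define *right-shared* letters by exchanging $\rho$ and $\lambda$.

Let $a$ be left-shared. If $w=au$ has a parse tree of left shape, then $u$ has type $\rho(a)$. There are two cases.

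- Suppose that $\rho(a)=\rho(a')$ with $a'\ne a$. Then $a'u\in L_n$, so $(a',w_n)\in R$. Every cell $ab\,\Sigma^{n-4}cd$ with $(a',d)\notin R$ is therefore poor. By Lemma 5.3, there are at least $\delta\sigma^3/2$ such cells.

- Suppose that $\rho(a)=\lambda(e)$. Then $ue\in L_n$, so $(w_2,e)\in R$. Every cell $ab\,\Sigma^{n-4}cd$ with $(b,e)\notin R$ is therefore poor. There are at least $\delta\sigma/2$ choices for $b$, exactly $\sigma$ for $c$, and at least $(1-2\delta)\sigma$ for $d$. This gives at least $\delta\sigma^3/3$ cells.

Thus each left-shared letter is the first letter of at least $\delta\sigma^3/3$ poor cells. By (2), there are $o(\sigma)$ left-shared letters. By the mirror argument, there are $o(\sigma)$ right-shared letters.

*Step 5: counting.* Let $Y'$ consist of the words of $Y\setminus Z$ whose first letter is not left-shared and whose last letter is not right-shared. By Lemma 5.3(1) and Steps 2 and 4,

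$$|Y'|\ge(1-2\delta-o(1))\,\sigma^n. \tag{3}$$

By Step 1, at most $2^{n-1}\sigma^{n-1}$ words of length $n$ have a parse tree whose shape is a comb. For each other word of $Y'$, choose a parse tree of left or right shape. Map the word to the FA-structure of the argument at the root. This is a comb labeled by $n-1$ letters, so there are at most $2^{n-2}\sigma^{n-1}$ possible images.

The map is injective. An image determines the yield $u$ of the argument and, by Lemma 2.1(1), its type $x$. A preimage is either $au$ with $\rho(a)=x$ and $a$ not left-shared, or $ud$ with $\lambda(d)=x$ and $d$ not right-shared. By the definition of sharing, either possibility excludes any other preimage.

Using (1), we obtain
$$|Y'|\le(2^{n-1}+2^{n-2})\,\sigma^{n-1}\le(1-3\delta)\,\sigma^n .$$
This contradicts (3) for large $n$, so $L_n$ is not discrete.

The language $L_n$ remains non-discrete over any larger alphabet, so $\nu(n)<\sigma$. Since $\eta$ is arbitrary, Theorem 3.3(2) gives the asymptotic formula. □

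**Remark 5.5.** Sets of the form described in Lemma 2.2 are known as blocky matrices [6]. Bounding their size inside a set with no large product, as in Step 2, is a standard argument of communication complexity. Together with Step 1, it leaves the $2^n$ narrow shapes available. Steps 3 to 5 supply the additional factor $3/4$.

**Remark 5.6.** One may strengthen discreteness by treating $s$ as a primitive type. Theorem 3.3 then holds for languages without words of length one, since only the pairs of entries $a\mapsto s$ and $a\mapsto p_a$ use the distinction. The grammar of Lemma 4.3 satisfies the stronger condition too. So the value $\nu(2)=2$ and Theorems 4.4 and 5.4 hold under either definition.

Our argument does not determine $\nu(n)$ exactly for any individual $n\ge3$. In particular, we leave open whether $\nu(3)=6$.
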